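\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\samp}{\mathrm{samp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\iu}{\mathrm{i}}

\title{Quantitative coverability for Galton--Watson processes: smoothness and the cost of criticality}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Quantitative coverability and the cost of criticality}
\authorrunning{Claude}
\Copyright{}

\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
Faure, Finkel, Fougea and Ye approximate the probability that a multi-type
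Galton--Watson process covers an upward-closed set, by an argument that treats
the subcritical, critical and supercritical regimes alike. We determine how far
this indifference to the regime extends when the reproduction laws vary. For
laws that have fixed supports and depend analytically on parameters, in a
first-moment norm, the coverability probability is infinitely differentiable
and of Gevrey order~$2$, even across a phase transition. If the laws are also
light-tailed, it is analytic wherever no class of types is critical. We then
give a two-type process, with at most two children per individual, for which
the order~$2$ cannot be lowered at any critical parameter. Its coverability
probability is thus neither analytic nor semialgebraic. We also measure the
cost of this singularity, for finitely supported laws and a precision
$\varepsilon$ required uniformly on a compact box of parameters. Polynomials of
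degree $O(\log^2(1/\varepsilon))$ suffice to approximate the probability, and
$O(\log^3(1/\varepsilon))$ sampled individuals suffice to produce a random bit
whose mean approximates it. Our example attains both bounds, while both drop to
$O(\log(1/\varepsilon))$ on boxes without a critical parameter.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{General context.}
A Galton--Watson process undergoes a phase transition when its mean number of
children crosses~$1$. The extinction probability typically has a corner at that
point, and the classical theory is divided accordingly into three
regimes~\cite{AN72}. Faure, Finkel, Fougea and Ye~\cite{FFFY26} showed that this
division is not needed for \emph{coverability}, the event that some generation
of a multi-type process lies in a given upward-closed set. They view the
process as a stochastically monotone probabilistic well-structured transition
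system (pWSTS), deduce that it is decisive in the sense of~\cite{ABM07}, and
obtain a single approximation scheme for all regimes.

It is natural to ask whether the phase transition is absent from the
coverability probability itself, or only from that proof. The question matters
as soon as the reproduction laws are uncertain. One then wants an approximation
that is valid over a whole range of parameters, and this range may contain a
critical value.

\textbf{Related work and gap.}
Faure, Finkel and Ye~\cite{FFY26} strengthened the scheme of~\cite{FFFY26} with
an a priori horizon: $O(\log(1/\varepsilon))$ generations give precision
$\varepsilon$, again in every regime. Such a bound counts generations, and each
generation may involve arbitrarily many random choices. It therefore leaves
open how regular the probability is as a function of the laws.

For finite parametric Markov chains, reachability probabilities are rational
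functions of the transition probabilities~\cite{Daws04}, and polynomial
approximations are used in their place when they become too
large~\cite{LTHXZ23}. Extinction probabilities of branching processes with
finite supports are semialgebraic~\cite{EY09}. For continuous-time population
models, smoothness in the rates has been established for time-bounded
properties~\cite{BMS16}.

The closest results concern single-type Poisson Galton--Watson trees. Podder and
Spencer~\cite{PS17} proved that first-order properties have smooth
probabilities. Peres and Swan~\cite{PS19} improved this to analyticity, for every
property that is determined by the first $k$ \emph{individuals} up to an error
exponentially small in $k$. Coverability is determined up to such an error by
the first $k$ \emph{generations}, which may contain exponentially many
individuals, so their criterion does not apply.

Regularity is also tied to simulation. A Bernoulli factory~\cite{KO94} turns
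tosses of a coin with unknown bias $p$ into one toss with bias $f(p)$. Nacu and
Peres~\cite{NP05} showed that exponential tails for the number of tosses
correspond to analytic $f$, and Holtz, Nazarov and Peres~\cite{HNP11} related
polynomial tails to H\"older classes. We show that coverability can fall strictly
between these two situations. To our knowledge, neither its regularity nor the
cost of approximating it uniformly had been determined.

\textbf{Parametric coverability problem.}
Fix an initial population, an upward-closed target, and reproduction laws
$\mu_\theta$ depending on a parameter $\theta$. Let $c(\theta)$ be the
coverability probability. Given a compact box $H$ of parameters and a precision
$\varepsilon$, we want one object that represents $c$ within $\varepsilon$ on
all of $H$. We consider two such objects. The first is a polynomial, whose cost
is its degree. The second is a \emph{sampler}, which draws offspring vectors from
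the unknown laws and outputs a bit with mean close to $c(\theta)$. Its cost is
the number of draws.

\textbf{Contributions.}
\begin{romanenumerate}
\item For every regular family (fixed supports and analytic dependence on
$\theta$, see Definition~\ref{def:regular}), $c$ is infinitely differentiable,
and its derivatives of order $k$ are locally bounded by $C^{k+1}(k!)^2$. No
assumption is made on the regime (Theorem~\ref{thm:gevrey}).
\item If the family is also light-tailed, $c$ is analytic at every parameter at
which no class of types is critical, or at which the mean matrix is primitive
(Theorem~\ref{thm:analytic}).
\item For finite supports, degree $O(\log^2(1/\varepsilon))$ and
$O(\log^3(1/\varepsilon))$ draws always suffice. On boxes where (ii) applies, both
costs are $O(\log(1/\varepsilon))$ (Theorems~\ref{thm:poly}
and~\ref{thm:sampler}).
\item The general bounds in (i) and (iii) are optimal. For a two-type process with
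at most two children per individual, the exponent of $k!$ cannot be lowered at
any critical parameter. On every box with such a parameter in its interior, the
two costs are $\Theta(\log^2(1/\varepsilon))$ and $\Theta(\log^3(1/\varepsilon))$
(Theorem~\ref{thm:lower}).
\end{romanenumerate}
Thus no derivative of $c$ jumps at a phase transition, and yet the regime affects
the optimal cost of approximating $c$. The lower bounds are unconditional. They
concern approximations that are uniform in the parameter, and say nothing about
the running time needed for a single known process.

\textbf{Roadmap.}
Section~\ref{sec:preli} fixes the setting. Section~\ref{sec:smooth} proves the two
regularity theorems, from which Section~\ref{sec:schemes} derives the
approximation schemes. Section~\ref{sec:lower} contains the example and the lower
bounds. Section~\ref{sec:ccl} lists some open problems.

\section{Preliminaries}
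\label{sec:preli}

We first recall the model, then introduce parametric families, and finally state
the classical facts of complex analysis that we use. We write $\|\cdot\|$ for the
maximum norm. For $v\in\Nat^d$ and $s\in\Cx^d$, we set $|v|=\sum_jv_j$ and
$s^v=\prod_js_j^{v_j}$. Products of vectors are componentwise, and
$\one=(1,\dots,1)$.

\subsection{Galton--Watson Processes}

A Galton--Watson process with $d$ types is given by probability laws
$\mu^{(1)},\dots,\mu^{(d)}$ on $\Nat^d$. The population $Z_{n+1}\in\Nat^d$ is
obtained from $Z_n$ by replacing each individual of type $i$, independently, with
an offspring vector of law $\mu^{(i)}$. We write $\Prob_y$ when $Z_0=y$, and
$\Prob_j$ when $Z_0$ is one individual of type $j$.

Throughout, we fix an initial population $x$ and a target $U={\uparrow}B$, where
$B\subseteq\Nat^d$ is finite and non-empty. The hitting time of $U$ is $\tau_U$.
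The set $\Pred^*(U)$ consists of the states from which $U$ is reachable, and
$\widetilde U$ is its complement. We use the following consequence of stochastic
monotonicity.

\begin{lemma}[{\cite[Sections 3.2 and 5.3]{FFFY26}}]
\label{lem:monotone}
For every $k$, the map $y\mapsto\Prob_y(\tau_U\le k)$ is non-decreasing. In
particular $\Pred^*(U)$ is upward-closed, and has a finite basis.
\end{lemma}

Suppose that the mean matrix $M_{ij}=\sum_vv_j\mu^{(i)}(v)$ is finite. The
\emph{type graph} has an edge $i\to j$ when $M_{ij}>0$, and its strongly connected
components are the \emph{classes}. A class is \emph{subcritical}, \emph{critical}
or \emph{supercritical} when the spectral radius of its diagonal block in $M$ is
respectively less than, equal to or greater than~$1$. The matrix $M$ is
\emph{primitive} if $M^K$ has only positive entries for some $K\ge1$.

\subsection{Parametric Families}

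\begin{definition}[Regular family]
\label{def:regular}
Let $\Theta\subseteq\Real^m$ be open. A family $(\mu_\theta)_{\theta\in\Theta}$
of reproduction laws is \emph{regular} if, for each type $i$:
\begin{itemize}
\item the support of $\mu^{(i)}_\theta$ does not depend on $\theta$;
\item the maps $\theta\mapsto\mu^{(i)}_\theta(v)$ extend holomorphically to a
common connected open set $W\subseteq\Cx^m$ containing $\Theta$, and for every
compact $W'\subseteq W$,
\[
 \sum_v|v|\sup_{z,z'\in W'}\big|\mu^{(i)}_z(v)-\mu^{(i)}_{z'}(v)\big|<\infty .
\]
\end{itemize}
It is \emph{light-tailed} if each $\theta\in\Theta$ has a complex neighbourhood
$W'$ such that $\sum_vR^{|v|}\sup_{z\in W'}|\mu_z^{(i)}(v)|<\infty$ for some $R>1$
and all $i$.
\end{definition}

By the identity theorem, each $\mu_z^{(i)}$ has total mass $1$ and vanishes outside
the common support. A parameter of a light-tailed family is \emph{critical} if
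some class is critical for $M(\theta)$.

\begin{example}
Fix a finite support for each type, and take as parameters the probabilities of
all points but one in each support. Let $\Theta$ be the set where all the
probabilities are positive. We call this a \emph{finite-support family}. It is
regular and light-tailed. So are products of Poisson or geometric laws,
parametrised by their non-zero means.
\end{example}

For a regular family we set
\[
 c(\theta)=\Prob^\theta_x(\tau_U<\infty),\qquad
 c_n(\theta)=\Prob^\theta_x(\tau_U\le n),\qquad
 \Delta_n=c_n-c_{n-1}\quad(n\ge1).
\]
The function $c_0$ is constant. Below, constants may depend on the family, on $x$
and $U$, and on the compact set of parameters under consideration. The next lemma
is the bounded coarseness argument of~\cite{FFFY26}, made uniform in $\theta$.

\begin{lemma}
\label{lem:tail}
Let $H\subseteq\Theta$ be compact. There are $C_0\ge1$ and $\rho_0\in(0,1)$ such
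that $\Delta_n$ and $c-c_n$ lie in $[0,C_0\rho_0^n]$ on $H$, for all $n\ge1$.
Moreover, either $c\equiv0$, or $c\equiv1$, or $0<c<1$ on $\Theta$.
\end{lemma}

\begin{proof}
The transition relation does not depend on $\theta$. For each element of a finite
basis of $\Pred^*(U)$, fix a run to $U$ and offspring vectors realising it. Let
$K\ge1$ bound the lengths of these runs. The probabilities of these realisations
are positive and continuous in $\theta$, hence at least some $\beta\in(0,1)$ on
$H$. Lemma~\ref{lem:monotone} gives $\Prob_y^\theta(\tau_U\le K)\ge\beta$ for all
$y\in\Pred^*(U)$. By the Markov property,
$\Prob_x^\theta(\tau_{U\cup\widetilde U}>n)\le(1-\beta)^{\lfloor n/K\rfloor}$,
and this quantity bounds both $c-c_n$ and $\Delta_{n+1}$.

It also follows that $c(\theta)<1$ exactly when some finite run from $x$ reaches
$\widetilde U$ without visiting $U$. Likewise, $c(\theta)>0$ exactly when
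$x\in\Pred^*(U)$. Neither condition involves $\theta$.
\end{proof}

A smooth function $g$ is of \emph{Gevrey order} $s\ge1$ on an open set if, on each
compact subset, $|\partial^\alpha g|\le C^{|\alpha|+1}(|\alpha|!)^s$ for some $C$
and all multi-indices $\alpha$. Order $1$ is equivalent to analyticity. A \emph{box}
is a product of compact intervals of positive length contained in $\Theta$.

\begin{definition}[Costs]
A \emph{$D$-sampler} is a randomised procedure that has no access to $\theta$,
draws at most $D$ independent offspring vectors from the laws $\mu_\theta^{(i)}$,
and then accepts or rejects. It may choose the types $i$ adaptively, and its
computations are unrestricted. For a box $H$, we let:
\begin{itemize}
\item $\deg_H(\varepsilon)$ be the least total degree of a polynomial within
$\varepsilon$ of $c$ on $H$;
\item $\samp_H(\varepsilon)$ be the least $D$ for which some $D$-sampler has
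acceptance probability within $\varepsilon$ of $c$ on $H$.
\end{itemize}
\end{definition}

\subsection{Complex Analysis}

For $H\subseteq\Real^m$ and $r>0$, let
$H[r]=\{z\in\Cx^m\mid\exists\theta\in H,\ \|z-\theta\|<r\}$.

\begin{lemma}[Two constants]
\label{lem:two}
Let $\varphi$ be holomorphic with $|\varphi|\le\Gamma$ on the disc $|\zeta|<r$, and
suppose that $|\varphi|\le\delta$ on $(-r,r)$, where $0<\delta\le\Gamma$. If
$0<\kappa\le1/2$ and $|\zeta|\le\kappa r$, then
$|\varphi(\zeta)|\le\delta\,(\Gamma/\delta)^{2\kappa}$.
\end{lemma}

\begin{proof}
Take $r=1$ and apply the two-constants theorem~\cite[Section 4.3]{Ransford95} in
the upper half-disc. The harmonic measure of the semicircle at $\zeta$ is
$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arcsin|\zeta|\le2|\zeta|$. The
lower half-disc is symmetric.
\end{proof}

We also use two estimates of Bernstein (see~\cite{Ransford95,Trefethen13}).
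\begin{description}
\item[(B1)] A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$
is bounded by $(|\zeta|+\sqrt{|\zeta|^2+1})^D\le e^{D|\zeta|}$ at every
$\zeta\in\Cx$.
\item[(B2)] If $g$ is holomorphic and bounded by $C$ on $([-1,1]^m)[r]$, then its
coefficient of index $\alpha$ in the tensor Chebyshev expansion has modulus at
most $2^mC(1+r)^{-|\alpha|}$.
\end{description}

\section{Smoothness and Analyticity}
\label{sec:smooth}

As in~\cite{PS19}, we write $c=c_0+\sum_n\Delta_n$ and bound each term at complex
parameters. Summing the moduli of the weights of all runs would lose a factor
exponential in the number of individuals. We use generating functions to lose only
a factor exponential in the number of generations.

\subsection{Complex Reproduction Laws}

Let $\Sigma=\{1\}\cup\{\sigma\in\Cx\mid|\sigma|=1/2\}$.

\begin{lemma}
\label{lem:measure}
There is a finite complex measure $\nu$ on $\Sigma^d\setminus\{\one\}$ such that
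$\int\sigma^y\,\mathrm d\nu(\sigma)$ equals $1$ for $y\in\Nat^d\setminus U$, and $0$
for $y\in U$.
\end{lemma}

\begin{proof}
Let $N\ge1$ bound the coordinates of the elements of $B$. Membership of $y$ in $U$
depends only on the numbers $\min(y_j,N)$. For $0\le a<N$, let $\nu_a$ have density
$\sigma^{-a}$ with respect to the uniform probability on the circle $|\sigma|=1/2$.
Let $\nu_N$ be the Dirac mass at $1$ minus $\sum_{a<N}\nu_a$. For $k\in\Nat$, the
integral $\int\sigma^k\,\mathrm d\nu_a$ is $1$ if $\min(k,N)=a$, and $0$ otherwise.
Take for $\nu$ the sum of $\nu_{a_1}\otimes\dots\otimes\nu_{a_d}$ over all
$a\in\{0,\dots,N\}^d\setminus U$. It has no atom at $\one$, because
$(N,\dots,N)\in U$.
\end{proof}

Let $A\ge1$ bound the total variation of $\nu$. Let $f_z$ be the generating map,
with components $f^{(i)}_z(s)=\sum_v\mu_z^{(i)}(v)s^v$. The \emph{orbit} of a
sequence $\sigma_0,\sigma_1,\dots$ in $\Sigma^d\setminus\{\one\}$ is
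\[
 s_{-1}=\one,\qquad s_t=\sigma_t\,f_z(s_{t-1})\quad(t\ge0).
\]
Write $\Phi_z^{t,b}$ for the composition of the $b$ steps leading from $s_{t-b}$ to
$s_t$. For real $\theta$ and $\|s\|\le1$, the branching property gives
\begin{equation}
\label{eq:block}
 \Phi^{t,b}_\theta(s)^y=\Ex^\theta_y\Big[s^{Z_b}\prod_{\ell=0}^{b-1}
 \sigma_{t-\ell}^{Z_\ell}\Big]\qquad(y\in\Nat^d).
\end{equation}
Taking $t=n$, $b=n+1$ and $s=\one$, we obtain from Lemma~\ref{lem:measure} that
\begin{equation}
\label{eq:integral}
 1-c_n=\int s_n^{\,x}\;\mathrm d\nu(\sigma_0)\cdots\mathrm d\nu(\sigma_n).
\end{equation}
This formula extends $c_n$ holomorphically to every open set on which the orbits
are holomorphic and uniformly bounded up to time $n$.

At a complex parameter, $f_z$ need not preserve the unit polydisc, and an orbit
that leaves it may explode. We control orbits with the Stolz regions
\[
 \Omega_\omega=\{s\in\Cx\mid\omega\,|1-s|\le1-|s|\},\qquad0\le\omega\le1 .
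\]
They lie in the closed unit disc and grow as $\omega$ decreases. We have
$\Sigma\subseteq\Omega_{1/3}$. Each region is closed under multiplication, since
for $s,s'\in\Omega_\omega$,
\[
 \omega|1-ss'|\le\omega|1-s|+|s|\,\omega|1-s'|\le(1-|s|)+|s|(1-|s'|)=1-|ss'| .
\]
The next lemma shows that a small complex perturbation of a law costs only an
additive loss in $\omega$, whatever the mean of the law.

\begin{lemma}
\label{lem:stolz}
Let $\mu$ be a probability law on $\Nat^d$, and let $q>0$ be such that each
$\mu(\{v\mid v_j\ge1\})$ is either $0$ or at least $q$. Let $\delta$ be a complex
function on the support of $\mu$ with $\sum_v|v|\,|\delta(v)|\le qr$ and
$\sum_v\delta(v)=0$. If $0<2r\le\omega\le1$ and $s\in\Omega_\omega^d$, then
$w=\sum_v(\mu(v)+\delta(v))s^v$ belongs to $\Omega_{\omega-2r}$.
\end{lemma}

\begin{proof}
Set $g=\sum_v\mu(v)(1-|s^v|)$. If $v_j\ge1$ then $|s^v|\le|s_j|$. Hence
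$g\ge q(1-|s_j|)$ for each type $j$ that occurs in the support. For $v$ in the
support, this gives $1-|s^v|\le\sum_jv_j(1-|s_j|)\le|v|g/q$. Since
$s^v\in\Omega_\omega$,
\[
 \Big|\sum_v\delta(v)s^v\Big|=\Big|\sum_v\delta(v)(1-s^v)\Big|
 \le\frac1\omega\sum_v|\delta(v)|(1-|s^v|)\le\frac{rg}\omega .
\]
Therefore $|1-w|\le(1+r)g/\omega$ and $1-|w|\ge(\omega-r)g/\omega$. The claim follows
from $(\omega-2r)(1+r)\le\omega-r$.
\end{proof}

\subsection{Smoothness in Every Regime}

Thanks to Lemma~\ref{lem:tail}, an exponentially large bound at complex parameters
improves to an exponentially small one, on a neighbourhood that is narrower by a
constant factor.

\begin{lemma}
\label{lem:decay}
Let $H\subseteq H'\subseteq\Theta$ be compact, and let $r_n>0$ satisfy
$H[2r_n]\cap\Real^m\subseteq H'$ for all $n\ge1$. Suppose that each $\Delta_n$
extends holomorphically to $H'[r_n]$, with $|\Delta_n|\le A_1^n$ for a constant
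$A_1$. Then there are $\kappa>0$ and $\rho<1$ such that $|\Delta_n|=O(\rho^n)$ on
$H[\kappa r_n]$.
\end{lemma}

\begin{proof}
Take $C_0,\rho_0$ from Lemma~\ref{lem:tail} for $H'$, and enlarge $A_1$ so that
$A_1\ge C_0$. Choose $\kappa\in(0,1/2]$ with
$\rho:=\rho_0(A_1/\rho_0)^{2\kappa}<1$. Let $z=\theta+\iu\xi\in H[\kappa r_n]$, with
$\theta,\xi$ real. Then $\theta\in H'$, so we may assume $\xi\ne0$. The function
$\varphi(\zeta)=\Delta_n(\theta+\zeta\xi/\|\xi\|)$ is bounded by $A_1^n$ on
$|\zeta|<r_n$. For real $\zeta$ its argument lies in $H'$, so that
$|\varphi(\zeta)|\le C_0\rho_0^n$. Lemma~\ref{lem:two} at $\zeta=\iu\|\xi\|$ gives
$|\Delta_n(z)|\le C_0\rho^n$.
\end{proof}

\begin{theorem}
\label{thm:gevrey}
For every regular family, $c$ is infinitely differentiable and of Gevrey order $2$
on $\Theta$. Moreover, for each compact $H\subseteq\Theta$ there are $C,\gamma>0$
such that every $c_n$, $n\ge1$, extends holomorphically to $H[\gamma/n]$ with
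$|c_n|\le C$.
\end{theorem}

\begin{proof}
Let $H'\subseteq\Theta$ be a compact neighbourhood of $H$. The supports being fixed,
a single $q>0$ satisfies the hypothesis of Lemma~\ref{lem:stolz} for all the laws
$\mu_\theta^{(i)}$ with $\theta\in H'$. By Definition~\ref{def:regular} and the Schwarz
lemma,
\[
 \sum_v|v|\,\big|\mu_z^{(i)}(v)-\mu_\theta^{(i)}(v)\big|=O(\|z-\theta\|)
\]
uniformly for $\theta\in H'$ and $z$ close to $\theta$. Set $r=1/(12n)$. For a small
$\gamma_0>0$ independent of $n$, this sum is at most $qr$ whenever
$\|z-\theta\|<\gamma_0/n$.

Let $z\in H'[\gamma_0/n]$. We have $s_0=\sigma_0\in\Omega_{1/3}^d$. By
Lemma~\ref{lem:stolz} and closure under products,
$s_t\in\Omega_{1/3-2rt}^d$ for all $t\le n$, since $1/3-2rt\ge1/6\ge2r$. In
particular $\|s_t\|\le1$. The series defining $f_z$ converges locally uniformly in
$z$, uniformly for $\|s\|\le1$, so each $s_t$ is holomorphic in $z$.
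By~\eqref{eq:integral}, $|\Delta_n|\le2A^{n+1}$ on $H'[\gamma_0/n]$.

After decreasing $\gamma_0$ if necessary, Lemma~\ref{lem:decay} gives
$|\Delta_n|\le C'\rho^n$ on $H[\gamma/n]$, for some $C',\gamma>0$ and $\rho<1$.
Summing these bounds proves the second assertion. On $H$, Cauchy's inequalities give
$|\partial^\alpha\Delta_n|\le C'\rho^n\,k!\,(n/\gamma)^k$, where $k=|\alpha|$. Choose
$\lambda>0$ with $\rho e^\lambda<1$. Since $n^k\le k!\,\lambda^{-k}e^{\lambda n}$,
\[
 \sum_{n\ge1}\sup_H|\partial^\alpha\Delta_n|\le
 \frac{C'}{1-\rho e^\lambda}\,(\gamma\lambda)^{-k}(k!)^2 .
\]
The series $c=c_0+\sum_n\Delta_n$ can thus be differentiated term by term, with the
required bounds.
\end{proof}

\subsection{Analyticity Away From Criticality}

\begin{theorem}
\label{thm:analytic}
Consider a light-tailed regular family and $\theta_0\in\Theta$. Assume that $\theta_0$
is not critical, or that $M(\theta_0)$ is primitive. Then the $c_n$ extend
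holomorphically to a common complex neighbourhood of $\theta_0$, on which they are
uniformly bounded and converge uniformly. In particular, $c$ is analytic at
$\theta_0$.
\end{theorem}

\begin{proof}
It suffices to find a neighbourhood of $\theta_0$ on which all orbits are holomorphic
and satisfy $\|s_t\|\le2$ at all times. Indeed, \eqref{eq:integral} then gives
$|1-c_n|\le2^{|x|}A^{n+1}$, and Lemma~\ref{lem:decay} applies with $H=\{\theta_0\}$ and
constant $r_n$. In this proof, $M$, $\Prob$ and $\Ex$ refer to $\theta_0$.

Call a pair $(t,j)$ \emph{marked} if the type graph has a path, of some length
$\ell\in\{0,\dots,t\}$, from $j$ to a type $j'$ with $\sigma_{t-\ell}(j')\ne1$. If
$(t,j)$ is unmarked then $s_t(j)=1$, by induction on $t$, because $\mu_z^{(j)}$ has
total mass $1$.

We begin with the non-critical case. Let $\cR$ be the union of the supercritical
classes. If $\cR$ is empty, skip Step~1 and take $\eta=1/8$ and $T=1$.

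\textbf{\textit{1. Estimates at $\theta_0$.}}
By the Perron--Frobenius theorem, there is $p\ge1$ with $(M^p)_{jj}>1$ for all
$j\in\cR$. Fix $j\in\cR$. Start from one individual of type $j$, and every $p$
generations keep only the descendants of type $j$. This is a supercritical single-type
process, so it tends to infinity with positive probability~\cite[Chapter I]{AN72}. Let
$q>0$ be the least of these probabilities over $j\in\cR$.

Any path from $j$ to $j'$ of length $\ell$ can be shortened to one of length
$\ell'<pd$ with $\ell'\equiv\ell\pmod p$. To do so, repeatedly cut out the part between
two positions that have the same type and the same residue modulo $p$. For $j\in\cR$,
it follows that
\[
 \Prob_j(Z_\ell(j')\ge1)\ \ge\ \Prob_j(Z_{\ell-\ell'}(j)\ge1)\,\Prob_j(Z_{\ell'}(j')\ge1)
 \ \ge\ q\,\Prob_j(Z_{\ell'}(j')\ge1)>0 .
\]
There are finitely many triples $(j,j',\ell')$. Hence there is $\eta\in(0,q/8]$ such that
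\begin{equation}
\label{eq:hit}
 \Prob_j(Z_\ell(j')\ge1)\ge8\eta\quad
 \text{if $j\in\cR$ has a path of length $\ell$ to $j'$.}
\end{equation}
By the definition of $q$, we can then fix a multiple $T\ge pd$ of $p$ such that
\begin{equation}
\label{eq:grow}
 \Ex_j\big[(1-\eta)^{Z_T(j)}\big]\le1-q/2\le1-4\eta\qquad(j\in\cR).
\end{equation}

\textbf{\textit{2. Choice of the neighbourhood.}}
For $s\in\Cx^d$, let $s^\flat$ be obtained by dividing each coordinate of modulus
greater than $1$ by its modulus. By the light-tail assumption, $f_z(s)$ is holomorphic
near $\{\theta_0\}\times\{\|s\|\le1\}$. Also, $f_{\theta_0}$ preserves the closed unit
polydisc. By compactness there is $\delta_0\in(0,1)$ such that
\begin{equation}
\label{eq:close}
 \|\Phi_z^{t,b}(s)-\Phi_{\theta_0}^{t,b}(s^\flat)\|\le\eta
\end{equation}
for all sequences $(\sigma_t)$, whenever $b\le2T+1$, $\|z-\theta_0\|\le\delta_0$ and
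$\|s\|\le1+\delta_0$. We take $\delta_0$ small enough for these compositions to be
defined and holomorphic.

The restriction $M'$ of $M$ to the types outside $\cR$ has spectral radius less than
$1$, since all their classes are subcritical. The vector $w=(I-M')^{-1}\one$ satisfies
$w\ge\one$ and $M'w=w-\one$. Consider the inequalities
\begin{equation}
\label{eq:sub}
 \sum_v|\mu_z^{(j)}(v)|\prod_{i\notin\cR}(1+\delta w_i)^{v_i}<1+\delta w_j
 \qquad(j\notin\cR).
\end{equation}
At $z=\theta_0$, the left side is $1+\delta(w_j-1)+O(\delta^2)$. Fix $\delta>0$ such
that \eqref{eq:sub} holds at $\theta_0$ and all $\delta w_j$ are at most $\delta_0$. By
dominated convergence, \eqref{eq:sub} persists on a complex neighbourhood of $\theta_0$,
which we take of radius at most $\delta_0$.

\textbf{\textit{3. The invariant.}}
For $z$ in this neighbourhood, we prove by strong induction on $t\ge-1$ that:
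\begin{description}
\item[(a)] $|s_t(j)|\le1-\eta$ if $j\in\cR$ and $(t,j)$ is marked;
\item[(b)] $|s_t(j)|\le1+\delta w_j$ if $j\notin\cR$.
\end{description}
Both hold for $t=-1$. Together they imply $|s_t(j)|\le1$ for all $j\in\cR$, and
$\|s_t\|\le1+\delta_0\le2$. Assume that they hold before time $t$. Then (b) follows
from~\eqref{eq:sub}. For (a), let $(t,j)$ be marked through a path of length $\ell$ to
$j'$.

If $\ell\le2T$, take $b=\ell+1$. Since $|\sigma_{t-\ell}(j')|=1/2$, \eqref{eq:block}
and~\eqref{eq:hit} give
\[
 \big|\Phi_{\theta_0}^{t,b}(s_{t-b}^\flat)_j\big|\le\Ex_j\big[2^{-Z_\ell(j')}\big]
 \le1-4\eta .
\]
If $\ell>2T$, take $b=T$. The shortened path has length $\ell'<\ell-T$, with
$\ell'\equiv\ell-T\pmod p$. Prefixing it with closed paths of length $p$ at $j$ yields
a path of length $\ell-T$ from $j$ to $j'$. Hence $(t-T,j)$ is marked, and
$|s_{t-T}(j)|\le1-\eta$. By~\eqref{eq:block} and~\eqref{eq:grow}, we again have
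$|\Phi_{\theta_0}^{t,b}(s_{t-b}^\flat)_j|\le1-4\eta$. In both cases \eqref{eq:close}
gives $|s_t(j)|\le1-3\eta$, which proves (a).

\textbf{\textit{4. The primitive case.}}
Let $\cR$ now be the set of all types, and choose $T\ge1$ with $M^T$ positive. Choose
$\eta>0$ so that \eqref{eq:hit} holds for all $\ell\le2T$. Every marked pair $(t,j)$ is
marked through a path of length at most $T$. This is clear for $t\le T$, and for $t>T$
it follows from $\sigma_{t-T}\ne\one$. Steps 2 and 3 therefore apply, with (b) vacuous
and without the case $\ell>2T$.
\end{proof}

\begin{remark}
\label{rem:two-types}
The two-strain Poisson epidemic of~\cite[Section 5.1]{FFFY26} is critical, but its mean
matrix is positive. Its coverability probability is thus analytic in the four means.
With a single type, $M$ is either zero or primitive. A light-tailed example of
non-analyticity therefore needs at least two types.
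\end{remark}

\section{Parametric Approximation Schemes}
\label{sec:schemes}

Fix a regular family and a box $H$. Set $\chi=0$ if the hypotheses of
Theorem~\ref{thm:analytic} hold at every point of $H$, and $\chi=1$ otherwise. There are
a compact neighbourhood $H'\subseteq\Theta$ of $H$ and constants $C_1>0$ and
$\gamma\in(0,1]$ such that $H[\gamma]\cap\Real^m\subseteq H'$ and, for all $n\ge1$,
\begin{equation}
\label{eq:width}
 c_n\text{ is holomorphic with }|c_n|\le C_1\text{ on }H'[Y_n],
 \qquad\text{where }Y_n=\gamma n^{-\chi}.
\end{equation}
For $\chi=1$ this is Theorem~\ref{thm:gevrey}. For $\chi=0$, cover $H$ with finitely many
polydiscs given by Theorem~\ref{thm:analytic}. The extensions agree on their
intersections by the identity theorem.

\subsection{Approximation by Polynomials}

\begin{theorem}
\label{thm:poly}
For every regular family and every box $H$, we have
$\deg_H(\varepsilon)=O(\log^{1+\chi}(1/\varepsilon))$.
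\end{theorem}

\begin{proof}
Rescale $H$ to $[-1,1]^m$. By~\eqref{eq:width} and (B2), the Chebyshev coefficients of
$c_n$ are $O(R^{-|\alpha|})$, where $R=1+\gamma'Y_n$ and $\gamma'>0$ is a constant.
Truncating the expansion at total degree $D$ causes an error of order
\[
 \sum_{|\alpha|>D}R^{-|\alpha|}\le R^{-D/2}(1-R^{-1/2})^{-m}.
\]
For $D=\lceil n/Y_n\rceil=O(n^{1+\chi})$, this is exponentially small in $n$. So is
$c-c_n$, by Lemma~\ref{lem:tail}. It remains to take $n$ proportional to
$\log(1/\varepsilon)$.
\end{proof}

\subsection{Approximation by Samplers}

In a finite-support family, each coordinate $\theta_l$ is the probability of some
offspring vector. One draw thus yields a bit of mean $\theta_l$.
Procedure~\ref{alg:sampler} first locates $\theta$ roughly, and then estimates a Taylor
polynomial of $c_n$ without bias. This two-stage method is standard in the estimation of
smooth functionals~\cite{Nemirovski00}, and the $V_{l,j}$ below are Hoeffding's
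U-statistics~\cite{Hoeffding48}. The point to check is that the estimate almost always
lies in $[0,1]$. The constant $\lambda\in(0,1/2)$ is fixed in the proof.

\captionsetup[algorithm]{name=Procedure}
\begin{algorithm}[h]
\caption{Sampler for a finite-support family}
\label{alg:sampler}
\begin{algorithmic}[1]
\Require a horizon $n$, and draws from the laws $\mu_\theta^{(i)}$ for an unknown
$\theta\in H$
\Ensure accept or reject
\State $u\gets\lambda Y_n/100$; \; $D_0\gets\lceil n/u^2\rceil$
\State for each $l\le m$, draw $D_0$ bits of mean $\theta_l$, and let $\hat\theta_l$ be
their average
\State \textbf{if} $\hat\theta\notin H'$ \textbf{then} reject
\State for each $l\le m$, draw fresh bits $X_{l,1},\dots,X_{l,D_0}$ of mean $\theta_l$
\State $V_{l,j}\gets\binom{D_0}{j}^{-1}\sum_{|I|=j}\prod_{i\in I}(X_{l,i}-\hat\theta_l)$
for $l\le m$ and $0\le j\le n$
\State $\hat c\gets\sum_{|\alpha|\le n}\frac{\partial^\alpha c_n(\hat\theta)}{\alpha!}
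\prod_lV_{l,\alpha_l}$
\State accept with probability $\min(1,\max(0,\hat c))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sampler}
For every finite-support family and every box $H$, we have
$\samp_H(\varepsilon)=O(\log^{1+2\chi}(1/\varepsilon))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tail} and continuity, we may assume that $2b\le c\le1-2b$ on $H'$ for
some $b>0$. For large $n$, we then have $b\le c_n\le1-b$ on $H'$. Choose $\lambda$ with
$C_1((1-\lambda)^{-m}-1)\le b$. The procedure makes at most $2mD_0=O(n^{1+2\chi})$ draws.
It suffices to show that its error is exponentially small in $n$, uniformly on $H$.

By Hoeffding's inequality, the average of each of the $2m$ batches is within $u$ of its
mean, except with probability at most $2e^{-2n}$. We condition on a value of $\hat\theta$
with $\|\hat\theta-\theta\|\le u$. Then $\hat\theta\in H'$, and \eqref{eq:width} gives
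$|\partial^\alpha c_n(\hat\theta)/\alpha!|\le C_1Y_n^{-|\alpha|}$.

\textbf{\textit{1. Mean.}}
We have $\Ex V_{l,j}=(\theta_l-\hat\theta_l)^j$, and the batches are independent. Thus
$\Ex\hat c$ is the Taylor polynomial of $c_n$ at $\hat\theta$, evaluated at $\theta$. It
follows that
$|\Ex\hat c-c_n(\theta)|\le C_1\sum_{|\alpha|>n}(u/Y_n)^{|\alpha|}=O(2^{-n})$.

\textbf{\textit{2. Second moment.}}
Define $V^\circ_{l,j}$ like $V_{l,j}$, with $\theta_l$ in place of $\hat\theta_l$. Its
summands are orthogonal and bounded by $1$. Using $\binom{D_0}j\ge(D_0/j)^j$, we get
$\|V^\circ_{l,j}\|_{L^2}\le(j/D_0)^{j/2}\le u^j$ for $1\le j\le n$. The identity
$V_{l,j}=\sum_i\binom ji(\theta_l-\hat\theta_l)^{j-i}V^\circ_{l,i}$ gives
$\|V_{l,j}\|_{L^2}\le(2u)^j$. By independence, $\|\hat c\|_{L^2}\le2^mC_1$.

\textbf{\textit{3. Range.}}
Suppose that the averages of the fresh batches are also within $u$ of their means. Fix
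$l$ and put $\xi_i=X_{l,i}-\hat\theta_l$, so that $|\xi_i|\le1$ and
$|\sum_i\xi_i|\le2uD_0$. For $|\zeta|=r$ we have
$|1+\zeta\xi_i|^2\le\exp(2\xi_i\operatorname{Re}\zeta+r^2)$, and so
\[
 \Big|\prod_i(1+\zeta\xi_i)\Big|\le\exp\big(2ruD_0+r^2D_0/2\big).
\]
For $1\le j\le n$ and $r=j/(uD_0)$, the exponent is at most $5j/2$. The coefficient of
$\zeta^j$ in the product is $\binom{D_0}jV_{l,j}$. Cauchy's inequality therefore gives
$|V_{l,j}|\le(e^{5/2}u)^j\le(\lambda Y_n)^j$. Consequently
$|\hat c-c_n(\hat\theta)|\le C_1((1-\lambda)^{-m}-1)\le b$, and $\hat c\in[0,1]$.

The truncation in the last line thus acts with probability $O(e^{-2n})$. By Step~2 and
the Cauchy--Schwarz inequality, it changes the mean by $O(e^{-n})$. Step~1 and
Lemma~\ref{lem:tail} complete the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that the general bounds of Theorems~\ref{thm:gevrey}, \ref{thm:poly}
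and~\ref{thm:sampler} are all attained by one process. By Remark~\ref{rem:two-types}, it
has the least possible number of types among finite-support families.

\subsection{A Two-Type Process}

\begin{example}[A population and a clock]
\label{ex:main}
Let $h\in(-1/2,1/2)$ and $a\in(0,1)$. Children always have the type of their parent.
\begin{itemize}
\item An individual of type $1$ has two children with probability $1/2+h$, and none
otherwise.
\item An individual of type $2$ has one child with probability $a$, and two otherwise.
\end{itemize}
The initial population is $x=(1,1)$ and the target is $U={\uparrow}(1,2)$. Up to a
translation of the first parameter, this is a finite-support family. The two classes have
means $1+2h$ and $2-a$, so the critical parameters are those with $h=0$.
\end{example}

\begin{theorem}
\label{thm:lower}
In Example~\ref{ex:main}, the following hold.
\begin{romanenumerate}
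\item The function $c$ is of Gevrey order $2$, and it is analytic at every $(h,a)$ with
$h\ne0$. For every $a_0\in(0,1)$ and $s<2$, it is not of Gevrey order $s$ on any
neighbourhood of $(0,a_0)$.
\item If the interior of a box $H$ meets the line $h=0$, then
\[
 \deg_H(\varepsilon)=\Theta\big(\log^2(1/\varepsilon)\big)\qquad\text{and}\qquad
 \samp_H(\varepsilon)=\Theta\big(\log^3(1/\varepsilon)\big).
\]
If $H$ avoids this line, both quantities are $O(\log(1/\varepsilon))$.
\end{romanenumerate}
\end{theorem}

We first compute $c$. Type $2$ first has two individuals at time $t\ge1$ with probability
$(1-a)a^{t-1}$. The target is covered if and only if type $1$ is still alive at that time.
Let $q_t$ be the probability that type $1$ is extinct at time $t$. Then
$1-c=(1-a)\sum_{t\ge1}a^{t-1}q_t$, where $q_0=0$ and
$q_{t+1}=\frac12-h+(\frac12+h)q_t^2$. The polynomials $u_t(h)=(\frac12+h)q_t$ therefore
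satisfy
\begin{equation}
\label{eq:quadratic}
 u_0=0,\qquad u_{t+1}=u_t^2+\tfrac14-h^2,
\end{equation}
and
\begin{equation}
\label{eq:series}
 \sum_{t\ge0}u_t(h)\,a^t=\frac{(\frac12+h)\,a}{1-a}\,\big(1-c(h,a)\big).
\end{equation}

At $h=\iu y$, the constant $\frac14+y^2$ lies just outside the cusp of the Mandelbrot set,
and $u_t$ escapes to infinity. This alone proves nothing about $c$, since a function may be
analytic where a series representing it diverges. We show instead that any very good
approximation of $c$ would have to reproduce the escape.

\subsection{Recovering the Orbit}

The first step reads the coefficients of~\eqref{eq:series} from its values on a short
interval. We use Hermite's interpolation formula with Blaschke products.

\begin{lemma}
\label{lem:extract}
Let $J\subseteq(0,1)$ be a compact interval of length $|J|>0$. There is $L_0>0$ with the
following property. For all integers $k\ge1$ and $0\le t\le k$, there is a finite linear
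combination $\Lambda_t\varphi=\sum_j\lambda_j\varphi(a_j)$, with $a_j\in J$ and
$\sum_j|\lambda_j|\le e^{L_0k}$, such that $|\Lambda_tF-F_t|\le e^{-k}$ for every power
series $F(a)=\sum_iF_ia^i$ with all $|F_i|\le1$.
\end{lemma}

\begin{proof}
Fix $r$ with $\max J<r<1$. For an integer $N\ge1$ and $1\le j\le N$, set
\[
 a_j=\min J+\frac{j|J|}N,\qquad b_j(a)=\frac{r(a-a_j)}{r^2-a_ja},\qquad\Pi=\prod_jb_j .
\]
We have $|b_j|=1$ on $|a|=r$. On $|a|\le r/2$, compactness gives $|b_j|\le\vartheta$ for
some $\vartheta<1$ that depends only on $J$ and $r$. Let
\[
 \ell_j(a)=\frac{\Pi(a)}{\Pi'(a_j)(a-a_j)}
 =\frac{r^2-a_j^2}{r^2-a_ja}\prod_{i\ne j}\frac{b_i(a)}{b_i(a_j)} .
\]
For $|a|\le r/2$, the residue theorem gives
\[
 \Big|F(a)-\sum_jF(a_j)\ell_j(a)\Big|
 =\Big|\frac{\Pi(a)}{2\pi\iu}\oint_{|\zeta|=r}
 \frac{F(\zeta)\,\mathrm d\zeta}{\Pi(\zeta)(\zeta-a)}\Big|
 \le\frac{2\vartheta^N}{1-r}.
\]
Since $|b_i(a_j)|\ge|a_i-a_j|$, we also have
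\[
 \sum_j\max_{|a|\le r/2}|\ell_j(a)|\le\sum_j\frac{2\,(N/|J|)^{N-1}}{(j-1)!\,(N-j)!}
 =\frac{2\,(2N/|J|)^{N-1}}{(N-1)!}\le\Big(\frac{2e}{|J|}\Big)^N .
\]
Let $\lambda_j$ be the coefficient of $a^t$ in $\ell_j$. Cauchy's inequality on $|a|=r/2$
yields
\[
 |\Lambda_tF-F_t|\le\Big(\frac2r\Big)^k\frac{2\vartheta^N}{1-r},\qquad
 \sum_j|\lambda_j|\le\Big(\frac2r\Big)^k\Big(\frac{2e}{|J|}\Big)^N .
\]
It suffices to take for $N$ a large enough constant multiple of $k$.
\end{proof}

We also need the escape time of~\eqref{eq:quadratic}. It is known to be asymptotic to
$\pi/y$~\cite{Klebanoff01}, but a crude bound is enough here.

\begin{lemma}
\label{lem:escape}
If $0<y\le1/64$, the sequence $u_t(\iu y)$ is real and increasing, and it is at least $3$
for some $t\le10/y$.
\end{lemma}

\begin{proof}
The numbers $\xi_t=u_t(\iu y)-\frac12$ satisfy $\xi_0=-\frac12$ and
$\xi_{t+1}-\xi_t=\xi_t^2+y^2$. At most $2/y+1$ of them lie in $[-y,y]$. For $j\ge0$, at
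most $2^{-j}/y+1$ of them lie in each of the two intervals defined by
$2^jy<|\xi|\le2^{j+1}y$. Only indices $j\le\log_2(3/y)$ are needed to cover
$[-\frac12,\frac52)$. The number of terms below $\frac52$ is thus at most
$6/y+3+2\log_2(3/y)\le10/y$.
\end{proof}

\subsection{Optimality of the Three Bounds}

All three lower bounds follow from the next proposition.

\begin{proposition}
\label{prop:barrier}
For each compact interval $J\subseteq(0,1)$ of positive length, there is $C_J>0$ such that
the following holds in Example~\ref{ex:main}. Let $0<Y\le1/4$. For each $a\in J$, let
$Q(\cdot,a)$ be holomorphic on the disc $|h|<Y$, with $|Q|\le e^{1/Y}$. Then
\[
 \sup_{h\in(-Y,Y),\ a\in J}|Q(h,a)-c(h,a)|\ \ge\ e^{-C_J/Y}.
\]
\end{proposition}

\begin{proof}
With $L_0$ as in Lemma~\ref{lem:extract}, set
\[
 L=L_0+\log\frac2{1-\max J},\quad\kappa=\frac1{8L+16},\quad y=\kappa Y,\quad
 n=\Big\lceil\frac{10}y\Big\rceil,\quad k=20n .
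\]
Then $y\le1/64$, $n\ge320(L+2)$ and $1/Y\le k$. Suppose that the supremum is at most
$e^{-(L+1)k}$. We derive a contradiction, which proves the proposition since
$k\le220/(\kappa Y)$.

\textbf{\textit{1. An approximate orbit for real $h$.}}
Let $G(h,a)$ be the right side of~\eqref{eq:series} with $Q$ in place of $c$. For
$0\le t\le2n$, define $w_t(h)=\Lambda_tG(h,\cdot)$, using the functionals of
Lemma~\ref{lem:extract} for this $k$. The functions $w_t$ are holomorphic on $|h|<Y$.
For real $h$ we have $0\le u_t(h)\le1$, so the lemma gives
\begin{equation}
\label{eq:w}
 |w_t|\le e^{(L+1)k}\ \text{ on the disc},\qquad
 |w_t-u_t|\le2e^{-k}\ \text{ on }(-Y,Y).
\end{equation}

\textbf{\textit{2. The recurrence persists at $h=\iu y$.}}
Consider the defects $E_{-1}=w_0$ and $E_t=w_{t+1}-w_t^2-\frac14+h^2$, for $0\le t<2n$.
By~\eqref{eq:quadratic} and~\eqref{eq:w}, they are bounded by $8e^{-k}$ on $(-Y,Y)$, and by
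$8e^{(2L+3)k}$ on the disc. Lemma~\ref{lem:two} gives
\[
 |E_t(\iu y)|\le8e^{-k+2\kappa(2L+4)k}=8e^{-10n}=:\eta .
\]

\textbf{\textit{3. Escape.}}
From now on, all functions are evaluated at $\iu y$. Let $t_0$ be the first time at which
$u_{t_0}\ge3$. By Lemma~\ref{lem:escape}, $t_0\le n$. Put $d_t=|w_t-u_t|$, so that
$d_0\le\eta$. If $t<t_0$ and $d_t\le1$, then
$d_{t+1}\le d_t(2u_t+d_t)+\eta\le7d_t+\eta$. By induction, $d_t\le8^t\eta\le1/2$ for all
$t\le t_0$. Hence $|w_{t_0}|\ge5/2$.

For $t<2n$ we have $|w_{t+1}|\ge|w_t|^2-\frac12$, because $\frac14+y^2+\eta\le\frac12$.
When $|w_t|\ge5/2$, this implies $|w_{t+1}|-\frac12\ge(|w_t|-\frac12)^2$. It follows that
$|w_{t_0+n}|\ge2^{2^n}$. On the other hand, \eqref{eq:w} gives
$|w_{t_0+n}|\le e^{20(L+1)n}\le e^{n^2}$. These bounds are incompatible, as $n\ge640$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The regularity statements and the upper bounds are instances of
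Theorems~\ref{thm:gevrey}, \ref{thm:analytic}, \ref{thm:poly} and~\ref{thm:sampler}. For
the remaining claims, it suffices to work on an arbitrary box $[-h_0,h_0]\times J$ with
$0<h_0\le1/4$. Below, $k$ and $D$ are taken large enough to ensure $Y\le h_0$.

\textbf{\textit{1. Gevrey order.}}
Suppose that $|\partial_h^jc|\le C^{j+1}(j!)^s$ on the box for all $j$. We may assume
$1<s<2$. Let $Q(\cdot,a)$ be the Taylor polynomial of $c(\cdot,a)$ at $0$ of degree $k-1$,
and let $Y=1/(eCk^{s-1})$. For $j\le k$ we have $|\partial_h^jc|\,Y^j/j!\le Ce^{-j}$.
Therefore $|Q|\le2C\le e^{1/Y}$ on the disc for large $k$, and $|Q-c|\le Ce^{-k}$ on
$(-Y,Y)\times J$. Proposition~\ref{prop:barrier} gives
$Ce^{-k}\ge\exp(-eCC_Jk^{s-1})$, which fails for large $k$.

\textbf{\textit{2. Degree.}}
Let $Q$ be a polynomial of degree at most $D$, within $\varepsilon\le1$ of $c$ on the box.
By (B1), $|Q(h,a)|\le2e^{D|h|/h_0}$ for all $h\in\Cx$ and $a\in J$. Take
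$Y=\sqrt{h_0/(2D)}$. On the disc $|h|<Y$ we get $|Q|\le2e^{1/(2Y)}\le e^{1/Y}$. Hence
$\varepsilon\ge\exp(-C_J\sqrt{2D/h_0})$.

\textbf{\textit{3. Draws.}}
Let $Q$ be the acceptance probability of a $D$-sampler, within $\varepsilon$ of $c$ on the
box. Generate $D$ offspring vectors of type $1$ in advance, and let the sampler read them
as it needs them. Conditioning on the number of non-zero vectors gives
\[
 Q(h,a)=\sum_{j=0}^D\beta_j(a)\binom Dj\Big(\frac12+h\Big)^j\Big(\frac12-h\Big)^{D-j},
 \qquad0\le\beta_j(a)\le1 .
\]
For complex $h$, the parallelogram identity gives
$(|\frac12+h|+|\frac12-h|)^2\le1+4|h|^2$. Thus $|Q(h,a)|\le e^{2D|h|^2}$, which is at most
$e^{1/Y}$ on the disc of radius $Y=(2D)^{-1/3}$. Hence
$\varepsilon\ge\exp(-C_J(2D)^{1/3})$.
\end{proof}

Every infinitely differentiable semialgebraic function on an open semialgebraic set is
analytic~\cite[Section 8.1]{BCR98}. We obtain a contrast with extinction probabilities.

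\begin{corollary}
The coverability probability of Example~\ref{ex:main} is not definable in the first-order
theory of the ordered field of real numbers, even with real constants.
\end{corollary}

\begin{remark}[Path enumeration]
Up to rounding, the procedures of~\cite{FFFY26} return the total probability of a finite
set of runs, each ending at its first visit to $U$. Suppose that one such set is to give
precision $\varepsilon$ throughout a box, and that each of its runs contains at most $D$
reproducing individuals. Its total probability is then the acceptance probability of a
$D$-sampler, which simply simulates the process. In Example~\ref{ex:main}, a box with a
critical parameter in its interior therefore forces $D=\Omega(\log^3(1/\varepsilon))$,
although $O(\log(1/\varepsilon))$ generations suffice.
\end{remark}

With infinite branching, the singularity can be seen in an explicit formula with a single
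parameter.

\begin{example}[Geometric offspring]
In Example~\ref{ex:main}, fix $a=1/2$ and give type $1$ the geometric law on $\Nat$ with
mean $e^h$, for $h\in\Real$. Let $\psi(y)=y/(1-e^{-y})$. Type $1$ is alive at time $n-1$
with probability $\psi(nh)/(n\psi(h))$~\cite[Section I.4]{AN72}. Hence
\[
 \psi(h)\,c(h)=\sum_{n\ge2}2^{1-n}\,\frac{\psi(nh)}n .
\]
Each derivative of $\psi$ of order at least $1$ is bounded on $\Real$, so we may
differentiate term by term. For even $k\ge2$, the coefficient of $h^k$ in the Taylor
series at $0$ is $\frac{B_k}{k!}\sum_{n\ge2}2^{1-n}n^{k-1}$, where $B_k$ is the Bernoulli
number. Using $|B_k|/k!\ge2(2\pi)^{-k}$ and keeping the term $n=k$, we see that its modulus
is at least $k^{k-1}/(4\pi)^k$. Since $\psi$ is analytic, the Taylor series of $c$ at the
critical point has radius of convergence zero.
\end{example}

\section{Conclusion and open problems}
\label{sec:ccl}

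For regular families of Galton--Watson processes, the indifference to the regime observed
in~\cite{FFFY26} extends to the existence of all derivatives of the coverability
probability, with bounds of Gevrey order $2$. It does not extend to any smaller order. For
finite-support families, criticality raises the degree of a uniform approximation from
logarithmic to $\log^2(1/\varepsilon)$ in the worst case, and the number of sampled
individuals to $\log^3(1/\varepsilon)$.

We leave three questions open. The first is to characterise the critical parameters at
which analyticity fails, since the primitive case shows that criticality alone is not
sufficient. The second concerns Procedure~\ref{alg:sampler}, which only reproduces the
probability of coverage. We do not know whether, for every finite-support family, inspecting
$O(\log^3(1/\varepsilon))$ individuals of a given random family tree suffices to decide
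whether that tree covers $U$, with error $\varepsilon$. The third is to describe $c$ near
the boundary of $\Theta$, where the supports change and our constants may degenerate.

\paragraph*{Use of AI.}
The results, proofs and text of this paper were produced by an AI model. The proofs have
not been checked in a proof assistant.

\end{document}
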